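\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of when two agents cooperate in stochastic multiplicative growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents whose wealth grows under multiplicative white noise can reduce their fluctuations by sharing. Fant, Mazzarisi, Panizon and Grilli found that, for costless sharing and an infinite time horizon, each of two equally productive agents does best by sharing more than her partner, provided the partner shares at all. They also found that sharing escalates without bound as long as the intrinsic growth rates differ by less than the strength of the relative noise. Here we prove these statements for all positive sharing rates, without Bessel functions or numerics. The first reduces to the sign of a covariance between two decreasing functions, and the second to the comparison of a convex function with its chord.
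\end{abstract}

\maketitle

\textit{Introduction.---}
Why a self-interested individual should give resources away is an old question in biology and in the social sciences~\cite{Nowak}. Multiplicative growth suggests one answer. The logarithm of a geometric Brownian motion grows at a rate equal to the drift minus half the variance, so an agent with a long horizon gains from reducing her fluctuations~\cite{Kelly}. Pooling wealth has this effect, and a group that shares can outgrow one that does not~\cite{Yaari,Peters}.

A benefit for the group does not rule out cheating. To address this, Fant, Mazzarisi, Panizon and Grilli~\cite{Fant} let each of two agents choose her own sharing rate $\alpha_i\in[0,\infty)$ in the It\^o equations
\begin{equation}
dx_i=\mu_i x_i\,dt+\sigma_i x_i\,dW_i+\tfrac12(\alpha_j x_j-\alpha_i x_i)\,dt .
\label{eq:model}
\end{equation}
Here $\{i,j\}=\{1,2\}$, the initial values $x_i(0)>0$ are fixed, and the Brownian motions have correlation $\rho$. Their main result is that individual optimization drives sufficiently similar agents to full cooperation. Their main text obtains it from a formula for the growth rate, through plots and a large-rate expansion. The formula, due to Bouchaud~\cite{Bouchaud}, contains a ratio of Bessel functions whose order and argument both vary with the rate being optimized. We have not had access to the Supplemental Material of Ref.~\cite{Fant}, and we know of no earlier proof covering all rates.

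Two earlier works are close to ours. Bouchaud~\cite{Bouchaud} found the stationary law of $x_2/x_1$ and observed that both agents grow at the same rate. By expanding at small and large rates, he also located the threshold for a nonzero optimal transfer. Evans, Ralph, Schreiber and Sen~\cite{Evans} studied the same equations as a model of dispersal between habitats. They wrote the growth rate as the mean of a quadratic function of the population shares, and showed that its supremum is approached under fast dispersal. For two identical uncorrelated habitats, they proved by differentiating this mean that it increases along the diagonal $\alpha_1=\alpha_2$.

In this Letter, we use the representation of Ref.~\cite{Evans} to treat a change in one agent's rate alone. We never evaluate the mean. Its derivatives are covariances, and we read off their signs from the shapes of the functions involved.

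\textit{The sharing game and its payoff.---}
Agent $i$ seeks to maximize $g_i=\lim_{t\to\infty}\mathbb{E}[\ln x_i(t)]/t$. Without sharing she would grow at the intrinsic rate $r_i=\mu_i-\sigma_i^2/2$. We measure the relative noise and the intrinsic difference by
\begin{equation}
\sigma^2=\frac{\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2}{2},
\qquad
\gamma=\frac{r_1-r_2}{\sigma^2},
\end{equation}
and assume $\sigma>0$. (This is the $\sigma^2$ given by It\^o's formula. It agrees with the expression in Ref.~\cite{Fant} when $\sigma_1=\sigma_2$ or $\rho=0$.)

Which rate $\alpha_i^*(\alpha)$ is the best response of agent $i$ to a partner who shares at rate $\alpha$? And where do the agents end up if they take turns in playing best responses? The answers found in Ref.~\cite{Fant} can be stated as follows.

\textbf{Theorem.} \textit{Consider Eq.~(\ref{eq:model}) with $\sigma>0$.}

(i) \textit{If $\gamma=0$, then $\alpha_i^*(\alpha)>\alpha$ for every $\alpha>0$, and $\alpha_i^*(\alpha)-\alpha\to\sigma^2/4$ as $\alpha\to\infty$.}

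(ii) \textit{If $|\gamma|<1$, each agent has a unique best response to every $\alpha>0$. It is positive, and $\alpha_i^*(\alpha_j^*(\alpha))>\alpha$. Under alternating best responses started from any positive rate, both rates increase to infinity and $\alpha_1/\alpha_2\to(1-\gamma)/(1+\gamma)$.}

(iii) \textit{If $|\gamma|\ge1$, the unique best response of the agent with the larger $r_i$ is always zero. Both rates vanish once she has moved and her partner has replied.}

(iv) \textit{For every $\gamma$, mutual defection $\alpha_1=\alpha_2=0$ is a strict Nash equilibrium.}

Exchanging the agents changes $\gamma$ into $-\gamma$, so it suffices to study the response of agent 1.

We first deal with vanishing rates. If $\alpha_2=0$, then $x_1$ is a geometric Brownian motion and $g_1=r_1-\alpha_1/2$. The only best response to zero is therefore zero, which proves (iv). If $\alpha_1=0<\alpha_2$, then
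\[
x_1(t)=e^{r_1t+\sigma_1W_1(t)}\Big[x_1(0)+\frac{\alpha_2x_2(0)}{2}\int_0^t e^{\nu\tau+N(\tau)}d\tau\Big],
\]
with $\nu=r_2-\alpha_2/2-r_1$ and $N=\sigma_2W_2-\sigma_1W_1$. Deleting $N$ changes the logarithm of the bracket by at most $\max_{\tau\le t}|N(\tau)|$, whose mean is $O(\sqrt t)$. Hence
\begin{equation}
g_1=\max(r_1,\,r_2-\alpha_2/2)\qquad(\alpha_1=0<\alpha_2).
\label{eq:defect}
\end{equation}

Now let both rates be positive, and put
\[
a=\frac{\alpha_1}{2\sigma^2},\quad b=\frac{\alpha_2}{2\sigma^2},\quad
y=\ln\frac{x_2}{x_1},\quad w=\frac{e^y}{1+e^y}.
\]
Thus $w$ is the fraction of the total wealth held by agent 2. It\^o's formula gives $dy=\sigma^2V'(y)\,dt+dN$, where
\begin{equation}
V=-\gamma y+aT-bS,\quad T=y-e^{-y},\quad S=y+e^{y}.
\label{eq:V}
\end{equation}
Since $N$ has variance $2\sigma^2t$ and $e^V$ is integrable, $y$ is a positive recurrent diffusion with stationary density $\pi\propto e^V$. By the ergodic theorem for such diffusions~\cite{Kallenberg}, the time average of a bounded function of $y$ converges almost surely to its mean under $\pi$, which we denote by $\av{\cdot}$.

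The transfers cancel in the total wealth, and $\ln(x_1+x_2)$ has bounded volatility and drift
\[
(1-w)r_1+wr_2+\sigma^2w(1-w).
\]
Each $\ln x_i$ differs from $\ln(x_1+x_2)$ by at most $|y|+\ln2$. Moreover $\mathbb{E}[y(t)^2]=O(t)$ by It\^o's formula, because $yV'(y)$ is bounded above. The agents therefore have a common payoff~\cite{Bouchaud,Evans},
\begin{equation}
\begin{gathered}
g_1=g_2=r_1+\sigma^2G(a,b),\\
G=\av{h},\qquad h(w)=w(1-\gamma-w).
\end{gathered}
\label{eq:payoff}
\end{equation}

We use two facts about the dependence on $a$ and $b$. First, the derivative of a mean is its covariance with the derivative of the log-density. The doubly exponential tails of $\pi$ justify differentiating under the integral, and
\begin{equation}
\begin{gathered}
\partial_aG=\av{(h-G)T},\qquad \partial_bG=-\av{(h-G)S},\\
\partial_a^2G=\av{(h-G)(T-\av{T})^2}.
\end{gathered}
\label{eq:der}
\end{equation}
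Second, as $a\to\infty$ at fixed $b$, all the mass of $\pi$ moves to $w=1$. Indeed, $T$ is increasing, so for every $M$ the ratio of the masses of $\{y\le M\}$ and $\{y\ge M+1\}$ is $O(e^{-a[T(M+1)-T(M)]})$.

\textit{Agents with equal intrinsic rates ($\gamma=0$).---}
In this case $h=1/[4\cosh^2(y/2)]$ is a strictly decreasing function of $z=|y|$. Splitting the exponent into its even and odd parts gives
\[
V=-(a+b)\cosh y+(a-b)(y+\sinh y).
\]
With $R=z+\sinh z$, the density of $z$ is then proportional to
\begin{equation}
e^{-(a+b)\cosh z}\cosh[(a-b)R].
\label{eq:fold}
\end{equation}
Differentiating its logarithm in $a$, we get
\begin{equation}
\begin{gathered}
\partial_aG=\Cov(h,\psi),\\
\psi=-\cosh z-R\tanh[(b-a)R].
\end{gathered}
\label{eq:cov}
\end{equation}
For $a\le b$, the function $\psi$ is also strictly decreasing in $z$. Two such functions have positive covariance (Chebyshev's inequality), because the covariance is half the mean of $[h(z)-h(z')][\psi(z)-\psi(z')]$ over independent copies $z,z'$. Therefore
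\begin{equation}
\partial_aG>0\qquad\text{for all }0<a\le b.
\end{equation}
Since $G$ is positive and tends to $h(1)=0$ as $a\to\infty$, it attains its maximum, and does so only at $a>b$. This maximum beats defection, which pays $r_1$ by Eq.~(\ref{eq:defect}).

We have proved the central claim of (i): the best response is to share more than the partner. Uniqueness and the limit $\sigma^2/4$ are established below.

\textit{Agents with unequal intrinsic rates ($\gamma\neq0$).---}
If $\gamma\ge1$, then $h<0$ on $(0,1)$. Against any $\alpha_2>0$, agent 1 obtains less than $r_1$ by sharing and exactly $r_1$ by defecting. Together with the fact that zero is the only best response to zero, this proves (iii).

From now on let $|\gamma|<1$, with $\gamma=0$ allowed. The key step is the implication
\begin{equation}
\partial_aG=0\ \Longrightarrow\
\begin{cases}
G>\max(0,-\gamma),\\
\partial_a^2G<0,\\
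\partial_bG>0.
\end{cases}
\label{eq:key}
\end{equation}
The last inequality says that whenever one agent is content with her rate, the other wants to share more. We prove Eq.~(\ref{eq:key}) by counting sign changes, a classical device in the theory of convex inequalities and total positivity~\cite{KN,Karlin}.

If $\partial_aG=0$, then $h-G$ is orthogonal under $\pi$ to both $1$ and $T$, and so to every affine function of $T$. Having zero mean, it changes sign at some $y_0$. If this were its only change of sign, $(h-G)[T-T(y_0)]$ would keep one sign and could not have zero mean. Thus the concave parabola $h(w)-G$ has both its roots in $(0,1)$. It is then negative at $w=0$ and $w=1$, which is the first inequality.

Let $y_-<y_+$ correspond to the two roots. Given a strictly convex function $\varphi$, let $\lambda$ be the affine function that agrees with it at $T(y_-)$ and $T(y_+)$. Then $\varphi(T)-\lambda(T)$ is negative between $y_-$ and $y_+$ and positive outside, while $h-G$ has the opposite signs. Hence, for integrable $\varphi(T)$,
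\begin{equation}
\av{(h-G)\varphi(T)}=\av{(h-G)[\varphi(T)-\lambda(T)]}<0.
\label{eq:chord}
\end{equation}
Now $(T-\av{T})^2$ is a strictly convex function of $T$. So is $S$, because $dS/dT=e^y$ is increasing. By Eq.~(\ref{eq:der}), these two choices give the other two inequalities in Eq.~(\ref{eq:key}).

Next we check that $G(\cdot,b)$ attains a maximum. As in Ref.~\cite{Bouchaud}, we examine the two ends of the range, and show that $G$ takes values above both of its limits. As $a\to\infty$, the mass moves to $w=1$ under $\pi$ and, for the same reason, under the density proportional to $(1-w)\pi$. Since $\gamma>-1$, the quantity $G+\gamma=\av{(1-w)(w+\gamma)}$ tends to zero through positive values. So $G$ approaches $-\gamma$ from above.

For $a\to0$ we use $u=ae^{-y}$, whose density is proportional to $u^{b+\gamma-a-1}e^{-u-ab/u}$. The $y$-derivatives of $w\pi$ and $(1-w)\pi$ integrate to zero, which gives
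\begin{equation}
G=a\big(b\av{1/u}-1\big)=\av{u}-b-\gamma.
\label{eq:parts}
\end{equation}
Suppose that $b+\gamma>0$. By dominated convergence, the density of $u$ tends to the Gamma density of shape $b+\gamma$ and $\av{u}\to b+\gamma$, so $G\to0$. Under that Gamma law the mean of $1/u$ is $1/(b+\gamma-1)$ if $b+\gamma>1$, and infinite otherwise. It exceeds $1/b$ because $\gamma<1$, so Fatou's lemma gives $G>0$ for small $a$. Suppose instead that $b+\gamma\le0$. Since $\partial_\gamma\av{u}=\Cov(u,\ln u)>0$, comparison with arbitrarily small positive values of $b+\gamma$ shows that $\av{u}\to0$. Then $G\to-b-\gamma$, which lies below the limit at infinity. In both cases the maximum is attained at some $A(b)\in(0,\infty)$.

By Eq.~(\ref{eq:key}), every critical point of $G(\cdot,b)$ is a strict local maximum. Two of them would have a local minimum in between, so $A(b)$ is the only one, and
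\begin{equation}
\operatorname{sign}\partial_aG(a,b)=\operatorname{sign}\,[A(b)-a].
\label{eq:peak}
\end{equation}
The payoff at $A(b)$ exceeds $\max(r_1,r_2)$ by Eq.~(\ref{eq:key}), so it beats the defector's payoff in Eq.~(\ref{eq:defect}). Thus $A(b)$ is the unique best response. It is continuous in $b$ by the implicit function theorem, since $\partial_a^2G<0$ there. The same statements hold for the best response $B(a)$ of agent 2.

At the point $(A(b),b)$ we have $\partial_aG=0$, hence $\partial_bG>0$. By the analogue of Eq.~(\ref{eq:peak}) for agent 2, and then by exchanging the agents,
\begin{equation}
B(A(b))>b,\qquad A(B(a))>a.
\label{eq:escalate}
\end{equation}
Each rate therefore increases in every round. A finite limit would be a positive fixed point of one of these continuous maps, which Eq.~(\ref{eq:escalate}) excludes. Both rates tend to infinity.

\textit{Approach to full cooperation.---}
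Only the two limits in the Theorem remain. For the ratio, fix $k>0$ and let $b\to\infty$ with $a=kb$. Then $V=-\gamma y+b(kT-S)$, where $kT-S$ is strictly concave and peaks at $y=\ln k$. The density $\pi$ concentrates at that point, and $G(kb,b)\to h(k/(1+k))$. This limit has its only maximum at
\[
k=\kappa:=\frac{1-\gamma}{1+\gamma}.
\]
If $0<k_-<\kappa<k_+$, then for large $b$ the value $G(\kappa b,b)$ exceeds both $G(k_\pm b,b)$, and Eq.~(\ref{eq:peak}) forces $k_-<A(b)/b<k_+$. So $A(b)/b\to\kappa$, and likewise $B(a)/a\to1/\kappa$. This completes (ii).

For the excess at $\gamma=0$, fix $d=a-b$ and let $s=a+b\to\infty$ in Eqs.~(\ref{eq:fold}) and (\ref{eq:cov}). The density of $\xi=\sqrt s\,z$ tends to the standard half-normal density, under which $\xi^2$ has variance $2$. At fixed $\xi$,
\[
s\big(h-\tfrac14\big)\to-\tfrac1{16}\xi^2,\qquad s(\psi+1)\to\big(4d-\tfrac12\big)\xi^2.
\]
To pass to the limit in the covariance, put $c=\cosh z-1$, so that $sc\ge\xi^2/2$. Since $R\le2\sinh z$,
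\begin{gather*}
|h-\tfrac14|\le c/8,\qquad |\psi+1|\le c+4|d|\,c(c+2),\\
e^{-sc}\cosh(dR)\le e^{-sc+2|d|(1+c)}.
\end{gather*}
For large $s$, every integrand is thus bounded by a fixed polynomial in $sc$ times $e^{-sc/2}$, and hence by a constant times $e^{-\xi^2/8}$. Dominated convergence gives
\begin{equation}
s^2\,\partial_aG(b+d,b)\to\frac{1-8d}{16}.
\end{equation}
The limit changes sign at $d=1/8$, so Eq.~(\ref{eq:peak}) yields $A(b)-b\to1/8$. Multiplying by $2\sigma^2$ gives $\alpha_1^*(\alpha)-\alpha\to\sigma^2/4$. This completes (i) and the proof of the Theorem.

\textit{Discussion.---}
Once both agents share, they have the same objective. By Eq.~(\ref{eq:payoff}), it is to minimize the mean square distance between the fraction $w$ and the growth-optimal fraction $(1-\gamma)/2$. The condition $|\gamma|<1$ says that this target gives a positive weight to each agent. For $\gamma=0$, an agent who shares less than her partner helps in two ways by raising her rate: she speeds up the mixing and she reduces its imbalance. These are the two terms of $\psi$ in Eq.~(\ref{eq:cov}).

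The closed form used in Refs.~\cite{Fant,Bouchaud} can be recovered from Eq.~(\ref{eq:parts}). With $p=a-b-\gamma$, the standard integral $\int e^V dy=2(a/b)^{p/2}K_p(2\sqrt{ab})$ gives
\[
G=-a+\sqrt{ab}\;\frac{K_{p+1}(2\sqrt{ab})}{K_p(2\sqrt{ab})}.
\]
It plays no part in the proof.

Our argument concerns two agents, white noise, costless sharing and an infinite horizon. Reference~\cite{Fant} also explores larger groups, colored noise, costs and finite horizons, and we make no claim about those variants. It would be interesting to know whether a sign argument survives in larger groups, where the stationary law of the wealth fractions is not known explicitly in general.

\end{document}
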